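# Fundamental limits of low-rank matrix estimation: large deviations in the non-symmetric case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank rectangular matrix is observed in Gaussian noise. The Replica-Symmetric formula gives the mean of the log-likelihood ratio of this model. In rank one we determine its whole upper tail on the exponential scale, for arbitrary priors and every signal-to-noise ratio. The rate function is given by a variational formula in three real variables. It need not be convex, and for bounded priors the Replica-Symmetric value is the point where it stops vanishing. For every finite rank and bounded priors, we also compute the Rényi divergence of each real order greater than one between the model and pure noise.

## 1 Introduction

In the spiked Wishart model one observes
$$Y=\sqrt{\lambda/n}\;UV^{\mathsf T}+Z. \tag{1}$$
Here $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{m\times k}$ have independent rows with laws $P_U$ and $P_V$, the entries of $Z$ are i.i.d. $\mathcal N(0,1)$, and $m/n\to\alpha>0$. Let $\mathbb P$ be the law of this model and $\mathbb Q$ the law under which $Y=Z$. The likelihood ratio
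$$\mathcal Z_n=\int \exp\Big(\sqrt{\lambda/n}\,\langle Y,uv^{\mathsf T}\rangle-\frac{\lambda}{2n}\|uv^{\mathsf T}\|_F^2\Big)\,dP_U^{\otimes n}(u)\,dP_V^{\otimes m}(v)$$
is also the partition function of the posterior. Miolane [1] proved a conjecture of Lesieur, Krzakala and Zdeborová [2]: the free energy $\frac1n\mathbb E\log\mathcal Z_n$ converges to an explicit Replica-Symmetric value $\Phi$. This determines the mutual information and the minimum mean squared error.

The formula has since been extended to spherical priors [3], to general tensor products [4, 5] and to diverging aspect ratios [6]. Slowly growing ranks are treated in [4] and, for symmetric matrices, in [7]. These results describe the typical value of $\log\mathcal Z_n$. Its fluctuations at low signal-to-noise ratio are studied in [8, 9], and the second moment $\mathbb E_{\mathbb Q}\mathcal Z_n^2$ is used in [10, 11] to bound detection thresholds.

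We ask for $\mathbb P(\mathcal Z_n\ge e^{nx})$ at every level $x>0$. This is the power of the Neyman–Pearson test with threshold $e^{nx}$. For spin glasses with convex covariance, Talagrand [12] computed the real moments of the partition function, and Huang and Sellke [13] studied the upper tail of spherical ground states. Two obstacles appear here. First, the model is bipartite, so its covariance is not convex (see [14, 15] for typical free energies of such models). Second, the rate function is not convex either, so moments do not determine it.

Theorem 1 answers the question completely in rank one. Theorem 2 gives all moments $\mathbb E_{\mathbb Q}\mathcal Z_n^a$ with $a>1$ in any finite rank. To our knowledge both are new. We do not treat the lower tail, and for $k\ge2$ we obtain the moments but not the full rate function.

## 2 Main results

### 2.1 The tilted scalar channel

Throughout, $a\ge1$ is real and $s=a-1$. For a measure $\pi$ on $\mathbb R^D$, a number $h\ge0$ and $g\sim\mathcal N(0,I_D)$, put
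$$\ell_{\pi,h}(y)=\log\int e^{\sigma\cdot y-h|\sigma|^2/2}d\pi(\sigma),\qquad \Lambda_\pi(a,h)=\log\mathbb E\,e^{a\ell_{\pi,h}(\sqrt h g)}.$$
The value $+\infty$ is allowed. We write $S_{\pi,h}(w)=\sup_y\{y\cdot w-\ell_{\pi,h}(y)\}$, and $\Lambda_U,\Lambda_V$ for $\Lambda_{P_U},\Lambda_{P_V}$.

Let $P$ be a bounded prior on $\mathbb R$, let $X\sim P$ and $y=hX+\sqrt hg$. Then $\Lambda_P(a,h)=\log\mathbb Ee^{s\ell_{P,h}(y)}$. Denote by $\tilde{\mathbb E}$ the expectation tilted by $e^{s\ell_{P,h}(y)}$. Gaussian integration by parts and Bayes' rule give
$$F_P(a,h):=\frac2{as}\,\partial_h\Lambda_P(a,h)=\tilde{\mathbb E}\,\ell_{P,h}'(y)^2=\tilde{\mathbb E}\,X\ell_{P,h}'(y). \tag{2}$$

### 2.2 The rank-one formula and its consequences

Let $k=1$. We assume only that neither prior is a point mass. Define
$$\Lambda(a,q_u,q_v)=\Lambda_U(a,\lambda\alpha q_v)+\alpha\Lambda_V(a,\lambda q_u)-\frac{a(a-1)}2\lambda\alpha\,q_uq_v,$$
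and, for bounded priors,
$$\Gamma_a=\{(q_u,q_v):\ q_u=F_{P_U}(a,\lambda\alpha q_v),\ q_v=F_{P_V}(a,\lambda q_u)\}.$$

**Theorem 1 (Upper tail of the free energy).** *For all $\lambda,\alpha,x>0$,*
$$-\frac1n\log\mathbb P\big(\mathcal Z_n\ge e^{nx}\big)\ \xrightarrow[n\to\infty]{}\ J(x):=\inf_{q_v\ge0}\ \sup_{q_u\ge0,\ a\ge1}\big\{(a-1)x-\Lambda(a,q_u,q_v)\big\}. \tag{3}$$
*The function $J$ is finite and continuous on $(0,\infty)$. It vanishes identically unless both priors are sub-Gaussian. For bounded priors,*
$$J(x)=\inf\big\{(a-1)\,\partial_a\Lambda-\Lambda\ :\ a>1,\ (q_u,q_v)\in\Gamma_a,\ \partial_a\Lambda\ge x\big\}, \tag{4}$$
*where $\Lambda$ and $\partial_a\Lambda$ are evaluated at $(a,q_u,q_v)$.*

As $a\downarrow1$, $\Lambda/s$ tends to the potential $\mathcal F$ of [1], and $\Gamma_a$ becomes the set $\Gamma_1$ of fixed points used there. In that notation $\Phi=\max_{\Gamma_1}\mathcal F=\sup_{q_v}\inf_{q_u}\mathcal F$.

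**Corollary 1.** *For bounded priors and $x>0$, $J(x)=0$ if and only if $x\le\Phi$.*

*Proof.* By Corollary 2 in the appendix, $\Lambda/(as)$ is nondecreasing in $a$, so $\Lambda\ge as\mathcal F$. Hence $J(x)=0$ for $0<x\le\Phi$. Conversely, the identity in Theorem 2 below gives $J(x)\ge sx-\max_{\Gamma_a}\Lambda$. By compactness, $\limsup_{a\downarrow1}\max_{\Gamma_a}\Lambda/s\le\Phi$. ∎

For bounded priors, $\frac1n\log\mathcal Z_n$ concentrates exponentially around its nonnegative mean. Theorem 1 therefore contains the limit $\frac1n\mathbb E\log\mathcal Z_n\to\Phi$ in the bounded case, to which [1] reduces the general one.

**Example (Gaussian priors).** Take $\alpha=1$ and $P_U=P_V=\mathcal N(0,1)$. Let $h>0$ solve $x=\frac{h^2}{2\lambda}+\frac h{1+h}-\log(1+h)$, and set $\theta=\min(1,\frac\lambda{1+h})$. Appendix A.3 shows that
$$J(x)=\frac1\theta-1+\log\theta-\frac{(1-\theta)^2}{2\lambda}. \tag{5}$$
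For $\lambda<1$ the typical value is $\Phi=0$, but $J(0+)=\frac1{2\lambda}-\frac\lambda2+\log\lambda>0$. So the rate function jumps at the typical value and is not convex.

### 2.3 Rényi divergences in rank $k$

For priors on $\mathbb R^k$, the parameters $h,q_u,q_v$ lie in the cone $S_k^+$ of positive semidefinite matrices. Replace $h|\sigma|^2$ by $\sigma^{\mathsf T}h\sigma$, $q_uq_v$ by $\mathrm{Tr}(q_uq_v)$, and $\partial_h$ by $\nabla_h$.

**Theorem 2.** *For every $k\ge1$, bounded priors, $\lambda,\alpha>0$ and real $a>1$,*
$$\frac1n\log\mathbb E_{\mathbb Q}\mathcal Z_n^a\ \xrightarrow[n\to\infty]{}\ \max_{(q_u,q_v)\in\Gamma_a}\Lambda(a,q_u,q_v)=\sup_{q_v\in S_k^+}\inf_{q_u\in S_k^+}\Lambda(a,q_u,q_v).$$

Dividing by $a-1$ gives the limit of the normalized Rényi divergence $\frac1nD_a(\mathbb P\|\mathbb Q)$. The finite-rank theorem of [1] is the corresponding statement at order one.

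## 3 Proof technique

For the upper bound in Theorem 1, we show that $\log\mathcal Z_n$ is essentially at most the maximum of the TAP functional [16]. We then bound this maximum by Gaussian comparison, with a different exponent $a$ for each value of the overlaps. The freedom to vary $a$ is what reaches the non-convex part of $J$.

For the lower bound, we show that the comparison loses nothing at the optimal overlaps. A loss could only come from many well-separated near-maximizers. We exclude these using an inequality that follows from optimality in the variational problem, and then apply a Gronwall argument.

Several ingredients are borrowed.

- Averaging many nearly orthogonal replicas to obtain bounds that are uniform over their barycenters is due to Subag [17] and Chen, Panchenko and Subag [18].
- The comparison is the Chevet–Gordon form of Slepian's inequality [19].
- Controlling an interpolation error through coupled copies goes back to Talagrand [20].
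- Lemma 3 rests on the Boué–Dupuis formula [21, 22]. It is close in spirit to Mourrat's martingale form of the Parisi formula [23], and the monotonicity in $a$ that it yields also follows from Chen [24].
- The proof of Theorem 2 adapts the convexity method of Chen, Mourrat and Xia [5], using the Hessian identity (17).

## 4 Comparison and extraction principles

Write $[X]_b=b^{-1}\log\mathbb Ee^{bX}$ and $H(u,v)=u^{\mathsf T}Zv/\sqrt n$. Let $g\in\mathbb R^n$, $g'\in\mathbb R^m$ and $\gamma\in\mathbb R$ be further independent standard Gaussians. Constants $C$ never depend on $n$, on the number $N$ of replicas, or on the small parameters $\varepsilon,\theta,\delta$.

The variable $\Xi=\sqrt n(\sqrt n+\|Z\|_{\rm op}+|g|+|g'|+|\gamma|)$ satisfies $[\Xi]_b\le C_bn$. When independent copies of these Gaussians appear, we include them in $\Xi$. Suppose $|X-x_0|\le C\Xi$ for a constant $x_0$. Convexity in $\varepsilon$ then gives
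$$[X+\varepsilon\Xi]_b\le[X]_b+C\varepsilon n\qquad(0\le\varepsilon\le1). \tag{6}$$

We use Slepian's inequality in the following form. Suppose two centered Gaussian processes have equal variances, and add the same deterministic function to both. Then the process with larger increments has the stochastically larger supremum.

**Lemma 1.** *Let $u$ and $v$ range over sets on which $\big||u|-\sqrt{np}\big|$ and $\big||v|-\sqrt{nq}\big|$ are at most $\varepsilon\sqrt n$. If $c_1,c_2$ are bounded above, then*
$$\Big[\sup_{u,v}\{H+c_1(u)+c_2(v)\}\Big]_b\le\Big[\sup_u\{\sqrt q\,g\cdot u+c_1(u)\}\Big]_b+\Big[\sup_v\{\sqrt p\,g'\cdot v+c_2(v)\}\Big]_b-\frac b2npq+C\varepsilon n.$$
*The constant does not depend on $c_1,c_2$, and is uniform for bounded $p,q,b,1/b$.*

*Proof.* Project radially onto the two spheres. By (6), this reduces the claim to $\varepsilon=0$. Set
$$G^1(u,v)=H(u,v)+\sqrt{npq}\,\gamma,\qquad G^0(u,v)=\sqrt q\,g\cdot u+\sqrt p\,g'\cdot v.$$
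Both have variance $2npq$. Take two points with $u\cdot\tilde u=n(p-\Delta_u)$ and $v\cdot\tilde v=n(q-\Delta_v)$, so that $\Delta_u,\Delta_v\ge0$. The increments of $G^1$ and $G^0$ have respective variances
$$2n(q\Delta_u+p\Delta_v-\Delta_u\Delta_v)\quad\text{and}\quad2n(q\Delta_u+p\Delta_v). \tag{7}$$
Apply Slepian's inequality and integrate out $\gamma$. ∎

Now consider pairs with $|u|^2\le n\bar p$ and $|v|^2\le n\bar q$. We call $(u^i,v^i)_{i\le N}$ a *family with overlaps $(p,q)$* if $|u^i\cdot u^j-np|$ and $|v^i\cdot v^j-nq|$ are at most $C_0n/N$ for all $i\ne j$. If $\hat u$ is within $\sqrt n/N$ of $\bar u=\frac1N\sum_iu^i$, then
$$|\hat u|^2=np+O(n/N),\qquad(u^i-\hat u)\cdot(u^j-\hat u)=\mathbf 1_{i=j}(|u^i|^2-np)+O(n/N). \tag{8}$$
The same holds for $v$.

**Lemma 2.** *For a suitable $C_0=C_0(\bar p,\bar q)$ and every $N$, there are an integer $N'$ and a finite set $\mathcal G_N\subset(0,\bar p]\times(0,\bar q]$, both independent of $n$, such that any $N'$ pairs contain a family with overlaps in $\mathcal G_N$.*

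*Proof.* Colour $\{i,j\}$ by the cell of mesh $1/N$ that contains $(u^i\cdot u^j,v^i\cdot v^j)/n$. Ramsey's theorem gives a monochromatic set of size $N$. Since $|\sum u^i|^2\ge0$ and $|\sum v^i|^2\ge0$, its overlaps are at least $-C/N$. ∎

## 5 Proof of Theorem 1

Multiplying $U$ and $V$ by $\lambda^{1/4}$, we may assume $\lambda=1$. We use the variables $p=q_u$ and $q=\alpha q_v$, so that
$$\Lambda(a,p,q)=\Lambda_U(a,q)+\alpha\Lambda_V(a,p)-\tfrac{as}2pq.$$
Section 5.1 collects deterministic facts and Section 5.2 proves the upper bound. Sections 5.3–5.5 prove the lower bound.

### 5.1 Fixed points and their stability

Call $(x,r)\in(0,\infty)^2$ *admissible* if there are $p,q\ge0$ such that
$$\Lambda_U(a,h)+\alpha\Lambda_V(a,h')-\tfrac{as}2(ph+qh'-pq)\ \ge\ sx-r\qquad\text{for all }a>1,\ h,h'\ge0. \tag{9}$$

For bounded priors and given $(a,p,q)$, we define two convex functions. Let $B$ be a Brownian motion, $y=qU_1+B_q$ and $\ell=\ell_{P_U,q}$. Tilt by $e^{s\ell(y)}$ and put
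$$A_U(d)=\int_0^d\tilde{\mathbb E}\,\widetilde{\rm Var}\big(\ell'(y)\mid U_1,(B_\sigma)_{\sigma\le q-\tau}\big)\,d\tau,\qquad0\le d\le q.$$
Define $A_V$ on $[0,p]$ in the same way from $(P_V,p)$, with an extra factor $\alpha$. The next proposition is proved in Appendix A.2.

**Proposition 1.**

1. *$J(x)=\inf\{r:(x,r)\text{ is admissible}\}$. The assertions of Theorem 1 that follow (3) hold.*
2. *Suppose $(x,r)$ is admissible and $0<x'<x$. Then $(x',r)$ is admissible for the priors conditioned on $[-K,K]$, for all large $K$.*
3. *Suppose the priors are bounded and $(x_0,r)$ is admissible. Then there are $x\ge x_0$, $a>1$ and $p,q>0$ with*
$$p=F_{P_U}(a,q),\quad q=\alpha F_{P_V}(a,p),\quad\partial_a\Lambda(a,p,q)=x,\quad\Lambda(a,p,q)=sx-r, \tag{10}$$
$$A_U(d)\le\max_{0\le e\le p}\{de-A_V(e)\}\qquad(0\le d\le q). \tag{11}$$

### 5.2 The upper bound

**Proposition 2.** *If the priors are sub-Gaussian and $(x,r)$ is not admissible, then $\limsup\frac1n\log\mathbb P(\mathcal Z_n\ge e^{nx})\le-r$.*

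*Proof.* Let $\pi_U,\pi_V$ be the restrictions of the product priors to the balls of radius $K\sqrt n$. Let $L$ be the corresponding part of $\mathcal Z_n$. For $K$ large, $\mathbb E_{\mathbb Q}(\mathcal Z_n-L)\le e^{-nr}$. Separating the cases $L\le\mathcal Z_n/2$ and $L>\mathcal Z_n/2$ gives
$$\mathbb P(\mathcal Z_n\ge e^{nx})\le2e^{-nr}+2\,\mathbb E_{\mathbb Q}[L;\,L\ge e^{nx}/2].$$
We now work under $\mathbb Q$. Since $\mathbb EL^2\le e^{K^4n}$, Cauchy–Schwarz lets us discard events of probability at most $e^{-(K^4+2r)n}$. In particular we may assume $\|Z\|_{\rm op}\le C\sqrt n$.

*Step 1: reduction to the TAP functional.* Use Lemma 2 with $\bar p=\bar q=K^2$. For $(p,q)\in\mathcal G_N$ set
$$T_{p,q}=\sup\{H(u,v)-S_{\pi_U,q}(u)-S_{\pi_V,p}(v)\}+\tfrac n2pq,$$
where the supremum is over $\big||u|^2-np\big|\le Cn/N$ and $\big||v|^2-nq\big|\le Cn/N$. We claim that, outside a discarded event and for large $n$,
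$$\log L\le\max_{\mathcal G_N}T_{p,q}+Cn\frac{\log N}N. \tag{12}$$

Apply Lemma 2 to $N'$ independent samples from the Gibbs measure of $L$. For some $(p,q)\in\mathcal G_N$, the families with overlaps $(p,q)$ then carry at least a fraction $\big(\binom{N'}N|\mathcal G_N|\big)^{-1}$ of the integral $L^N$. For such a family,
$$\sum_iH(u^i,v^i)=NH(\bar u,\bar v)+\hat H,\qquad\hat H=\sum_iH(u^i-\bar u,v^i-\bar v).$$
By (8),
$$\frac12{\rm Var}\,\hat H-\sum_i\frac{|u^i|^2|v^i|^2}{2n}=\sum_i\Big(\frac n2pq-\frac q2|u^i|^2-\frac p2|v^i|^2\Big)+O(n).$$

Cover each of the two balls by $N^{Cn}$ closed balls of diameter $\sqrt n/N$. For two such small balls $D,D'$, let $X$ be the integral of $\exp(\hat H-\sum_i|u^i|^2|v^i|^2/2n)$ over the families with $\bar u\in D$ and $\bar v\in D'$. Chernoff's bound for compact convex sets gives
$$\mathbb EX\le\exp\Big(N\big(\tfrac n2pq-\inf_DS_{\pi_U,q}-\inf_{D'}S_{\pi_V,p}\big)+Cn\Big).$$
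By Markov's inequality and a union bound, we may assume $X\le N^{Cn}\mathbb EX$ for all $D,D',p,q$. On $D\times D'$, the function $H$ varies by at most $Cn/N$. Summing over $D,D'$ and taking $N$-th roots proves (12).

*Step 2: comparison.* Lemma 1, followed by (19) from the appendix, shows that for all $a>1$ and $h,h'\ge0$,
$$a[T_{p,q}]_a\le n\Lambda_U(a,h)+m\Lambda_V(a,h')-\tfrac{as}2n(ph+qh'-pq)+Cn/\sqrt N.$$
For each $(p,q)\in[0,K^2]^2$, some triple $(a,h,h')$ violates (9). By compactness these triples can be taken from a finite list that does not depend on $N$. Using the appropriate triple in each term, the remaining part of $\mathbb E[L;L\ge e^{nx}/2]$ is at most
$$\sum_{(p,q)\in\mathcal G_N}2^se^{-snx}\,\mathbb E\,e^{aT_{p,q}+Cn\log N/N}\le e^{-nr+Cn/\sqrt N+o(n)}.$$
Let $n\to\infty$ and then $N\to\infty$. ∎

### 5.3 Families of near-maximizers

In this section and the next, the priors are supported in $[-K,K]$ and $(x,r,a,p,q)$ satisfy (10)–(11). Put
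$$S(u,v)=\sum_iS_{P_U,q}(u_i)+\sum_jS_{P_V,p}(v_j)\ge0,\qquad\Sigma=\{|u|^2=np,\ |v|^2=nq,\ S<\infty\}.$$
With $G^0,G^1$ as in Lemma 1, define on $\Sigma$
$$T_t=\sqrt t\,G^1+\sqrt{1-t}\,G^0+q\,U\cdot u+p\,V\cdot v-S,\qquad M_t=\max_\Sigma T_t.$$
Let $\phi=(\Lambda_U(a,q)+\alpha\Lambda_V(a,p))/s$. We first check that
$$\tfrac1n[M_0]_s\to\phi. \tag{13}$$
The upper bound follows by dropping the constraints on the norms.

For the lower bound, let $\ell=\ell_{P_U,q}$ and $y_i=qU_i+\sqrt qg_i$. Tilt by $e^{s\sum_i\ell(y_i)}$ and take $u_i=\ell'(y_i+\varepsilon\ell'(y_i))$. The limit of $|u|^2/n$ equals $p$ at $\varepsilon=0$, and its derivative there is $2\tilde{\mathbb E}\ell'^2\ell''>0$. So with high probability some $\varepsilon=o(1)$ gives $|u|^2=np$ exactly. For this choice,
$$\sum_i\big(y_iu_i-S_{P_U,q}(u_i)\big)\ge\sum_i\ell(y_i)-2K^2|\varepsilon|n.$$
The same argument for $v$ proves (13). It also shows that $\min_\Sigma S\le Cn$, so $|M_t|\le C\Xi$.

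For $\Delta\in[0,p]\times[0,q]$, write $|\Delta|=\Delta_u+\Delta_v$. Let $M_t^{N,\Delta}$ be the supremum of $\frac1N\sum_iT_t(u^i,v^i)$ over families in $\Sigma$ with overlaps $(p-\Delta_u,q-\Delta_v)$.

**Proposition 3.** *For each $t_1<1$ there is $c>0$ such that, for all $t\le t_1$, all $\Delta$ and all large $N$,*
$$\limsup_n\tfrac1n[M_t^{N,\Delta}]_s\le\phi-c|\Delta|+CN^{-1/4}.$$

*Proof.* **Step 1: a two-level bound.** Put $d=t\Delta_v$ and $e=t\Delta_u$. Let $y_0=qU_1+B_{q-d}$ and $y=qU_1+B_q$. Under the tilt, the conditional mean of $\ell'(y)$ given $U_1$ and $(B_\sigma)_{\sigma\le q-d}$ is $z_d(y_0)$, where $z_d(\cdot)$ is the derivative of $[\ell(\cdot+B_d)]_s$.

For $b\in[s/2,s]$ and $0\le\mu\le1/(4K^2)$, define
$$\Omega(w)=\Big[\ell(w+B_d)+\frac\mu{1-2K^2\mu}\big(\ell'(w+B_d)-z_d(w)\big)^2\Big]_b,\qquad\Theta_U(d,b,\mu)=[\Omega(y_0)]_s.$$
Define $\Theta_V$ likewise, with an extra factor $\alpha$. We claim that the $\limsup$ in the statement is at most $\mathcal R+CN^{-1/4}$, where
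$$\mathcal R=\Theta_U(d,b,\mu_u)+\Theta_V(e,b,\mu_v)+\tfrac{s-b}2(pd+qe-t\Delta_u\Delta_v)-\mu_u\Delta_u-\mu_v\Delta_v. \tag{14}$$

Approximate the barycenter of a family, to within $\sqrt n/N$, by a point $(\hat u,\hat v)$ of a fixed net of size $N^{Cn}$. Up to $O(\Xi/N)$, the average of $T_t$ over the family is at most
$$\sqrt t\,G^1(\hat u,\hat v)+\sqrt{1-t}\,G^0(\hat u,\hat v)+q\,U\cdot\hat u+p\,V\cdot\hat v+R(\hat u,\hat v), \tag{15}$$
where
$$R(\hat u,\hat v)=\sup\frac1N\sum_i\big(\sqrt t\,H(u^i-\hat u,v^i-\hat v)-S(u^i,v^i)\big)$$
and the supremum is over the families attached to this net point.

By (8), the Gaussian variables in this supremum have variance at most $Cn/N$. By Gaussian concentration, $R\le\mathbb ER+nN^{-1/4}$ on the whole net, except with probability $N^{Cn}e^{-n\sqrt N/C}$. For large $N$, Cauchy–Schwarz makes the exceptional event negligible.

Next we bound $\mathbb ER$. Fix $w\in\mathbb R^n$ and let $z=(z_d(w_j))_{j\le n}$. The average over the family of
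$$(w+bd\,\hat u)\cdot(u^i-\hat u)+\mu_u\big(|u^i-z|^2-n\Delta_u\big)$$
is at least $-C(n+\sqrt n|w|)/N$. Add this expression and its analogue for $v$ inside $R$, and bound the average by a supremum over a single pair $(u,v)$. Use $\mathbb E\le[\,\cdot\,]_b$ and apply Lemma 1 to $(\sqrt t(u-\hat u),v-\hat v)$. This produces the term $-\frac b2nt\Delta_u\Delta_v$ and independent Gaussian fields of variances $d$ and $e$. Then drop the constraints, so that the coordinates decouple.

Since $\ell''\le K^2$, we have $\xi\sigma-S_{P_U,q}(\sigma)\le\ell(\xi)-(\sigma-\ell'(\xi))^2/(2K^2)$. Therefore
$$\sup_\sigma\{\xi\sigma-S_{P_U,q}(\sigma)+\mu(\sigma-z)^2\}\le\ell(\xi)+\frac\mu{1-2K^2\mu}(\ell'(\xi)-z)^2.$$
Use this with $\xi=w_j+bd\,\hat u_j+B_d$, and remove the term $-B_d\hat u_j$ by a Gaussian shift. Coordinate $j$ then contributes at most $\Omega(w_j)-w_j\hat u_j-\frac b2d\,\hat u_j^2$. Using (8) for $|\hat u|^2$ and $|\hat v|^2$, we obtain
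$$\mathbb ER\le c_1(\hat u)+c_2(\hat v)-n\Big(\frac b2(pd+qe-t\Delta_u\Delta_v)+\mu_u\Delta_u+\mu_v\Delta_v\Big)+\frac{Cn}{\sqrt N},$$
where
$$c_1(\hat u)=\inf_w\Big\{\sum_j\Omega(w_j)-w\cdot\hat u+C\sqrt n|w|/N\Big\}$$
and $c_2$ is analogous.

Insert this bound in (15). Conditionally on $U,V,g,g',\gamma$, apply Lemma 1 with exponent $s$ to $(\sqrt t\,\hat u,\hat v)$. The total field acting on $\hat u$ now has i.i.d. coordinates distributed as $y_0$. Choose $w$ equal to this field. By (6), the contribution of $\hat u$ is at most $n\Theta_U+Cn/N$, and that of $\hat v$ is bounded in the same way. Finally, $\gamma$ and the subtracted term of Lemma 1 together contribute
$$\tfrac s2nt\big(pq-(p-\Delta_u)(q-\Delta_v)\big)=\tfrac s2n(pd+qe-t\Delta_u\Delta_v).$$
This proves the claim.

**Step 2: $\Delta$ away from zero.** At $(b,\mu_u,\mu_v)=(s,0,0)$ we have $\mathcal R=\phi$ and
$$\partial_{\mu_u}\mathcal R=A_U'(d)-\Delta_u,\qquad\partial_{\mu_v}\mathcal R=A_V'(e)-\Delta_v,\qquad2\,\partial_b\mathcal R=t\Delta_u\Delta_v-A_U(d)-A_V(e).$$
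For the last identity, note that $b^2\partial_b[X]_b$ is the relative entropy of the tilted law. Fact (F) of Appendix A.1 then gives $2\partial_b\Theta_U=\int_0^d(p-A_U')$.

Suppose that no allowed choice of parameters gives $\mathcal R<\phi$. Then
$$A_U'(d)\ge\Delta_u\ge e,\qquad d_1:=A_V'(e)\ge\Delta_v\ge d,\qquad A_U(d)+A_V(e)\ge t\Delta_u\Delta_v.$$
Since $d_1\le q$, convexity and (11) give
$$A_U(d)+e(d_1-d)\le A_U(d_1)\le d_1e-A_V(e).$$
Hence $t\Delta_u\Delta_v\le de=t^2\Delta_u\Delta_v$, so $t\Delta_u\Delta_v=0$. Because $A_U'(0)=A_V'(0)=0$, the first two inequalities then force $\Delta=0$. By continuity and compactness, $\inf\mathcal R$ therefore stays uniformly below $\phi$ on $\{t\le t_1,\ |\Delta|\ge\delta_0\}$, for each $\delta_0>0$.

**Step 3: small $\Delta$.** Itô's formula gives
$$A_U'(d)=\int_0^d\tilde{\mathbb E}\,z_\tau'(qU_1+B_{q-\tau})^2d\tau\sim\kappa_Ud\quad(d\to0),\qquad\kappa_U=\tilde{\mathbb E}\ell''(y)^2>0.$$
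Similarly $A_V'(e)\sim\kappa_Ve$. Taking $d=A_V'(e)$ in (11) and letting $e\to0$ yields $\kappa_U\kappa_V\le1$.

Moreover $\Theta_U(d,s,\mu)-\Theta_U(d,s,0)\le\mu(1+C\mu)A_U'(d)$, and likewise for $V$. Take $b=s$, $\mu_u=\mu$ and $\mu_v=\kappa_U\mu$, with $\mu$ small and fixed. For small $|\Delta|$ we get
$$\mathcal R\le\phi-\tfrac12(1-t_1)\,\mu\,(\Delta_u+\kappa_U\Delta_v).$$
Together with Step 2, this proves the proposition. ∎

### 5.4 The lower bound: interpolation without loss

**Proposition 4.** $\frac1n[M_1]_s\to\phi$.

*Proof.* The upper bound follows from Lemma 1 and (13). Let $\rho(t)=(\phi-\liminf\frac1n[M_t]_s)_+$, so that $\rho(0)=0$. Fix $t_1<1$. We show that for small $\theta$ and $t+\theta\le t_1$,
$$\rho(t+\theta)\le\rho(t)+C\theta\big(\rho(t)+\sqrt\theta\big). \tag{16}$$

Let $T^\circ$ be $T_t$ with $\sqrt{1-t}$ replaced by $\sqrt{1-t-\theta}$. Using independent copies $\tilde G^0,\tilde G^1$, we may write
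$$T_t=T^\circ+\sqrt\theta\,\tilde G^0,\qquad T_{t+\theta}=T^\circ+\sqrt\theta\,\tilde G^1.$$
Choose $C_1$ so large that the event $\sup|\tilde G^0|>C_1n$ contributes a vanishing fraction of $\mathbb Ee^{sM_t}$. Put
$$\mathcal N=\{T^\circ\ge\max T^\circ-2C_1\sqrt\theta\,n\}.$$
Outside that event, $\mathcal N$ contains the maximizers of $T_t$, and $T_t\ge M_t-4C_1\sqrt\theta\,n$ on $\mathcal N$.

Set $\delta=(\rho(t)+5C_1\sqrt\theta)/c$, take $N$ large, and use Lemma 2 with $(\bar p,\bar q)=(p,q)$. Consider the event that $\mathcal N$ contains a family with overlaps in $\mathcal G_N$ and $|\Delta|\ge\delta$. By Proposition 3, its further contribution to $\mathbb Ee^{sM_t}$ is at most
$$\exp\big(sn(\phi-c\delta+4C_1\sqrt\theta+CN^{-1/4}+o(1))\big).$$
This is again a vanishing fraction.

Outside this second event, Lemma 2 shows that $\mathcal N$ does not contain $N'$ points at mutual distances greater than $2\sqrt{\delta n}$. So $\mathcal N$ is covered by at most $N'$ subsets of $\Sigma$ of diameter at most $4\sqrt{\delta n}$, which depend only on $T^\circ$.

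On each of these sets, (7) shows that the increments of $\sqrt\theta\,\tilde G^0$ are dominated by those of $\sqrt\theta\,\tilde G^1+\sqrt{C\delta\theta}\,\tilde G^0$. Equalize the variances by adding one independent centered Gaussian variable to the first process. This can only increase its exponential moment. Slepian's inequality, applied conditionally on $T^\circ$ to each set, gives
$$\mathbb Ee^{sM_t}\le2N'\,\mathbb E\exp\Big(s\max_\Sigma\big(T_{t+\theta}+\sqrt{C\delta\theta}\,\tilde G^0\big)\Big).$$
In law, the last process is $T_{t+\theta}$ with the coefficient of $G^0$ increased by at most $C\delta\theta/\sqrt{1-t_1}$. So (6) proves (16).

Iterating (16) gives $\rho(t_1)\le C\sqrt\theta$, hence $\rho(t_1)=0$. Finally let $t_1\to1$ and use (6) again. ∎

### 5.5 Conclusion

We keep the setting of Sections 5.3–5.4. Put
$$M(\kappa)=\max_\Sigma\{H+q\,U\cdot u+p\,V\cdot v-S+\kappa(U\cdot u-np)\}-\tfrac n2pq.$$
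By Lemma 1, $\limsup\frac1n\log\mathbb Ee^{bM(\kappa)}\le\omega(b,\kappa)$ for all $b>0$, where
$$\omega(b,\kappa)=\log\mathbb Ee^{b\ell((q+\kappa)U_1+B_q)}-b\kappa p+\alpha\Lambda_V(1+b,p)-\tfrac{b(b+1)}2pq.$$
By Proposition 4, at $(b,\kappa)=(s,0)$ the limit exists and equals $\omega(s,0)=sx-r$. By (2) and (10), $\nabla\omega(s,0)=(x,0)$.

Now tilt by $e^{sM(0)}$. Chernoff's bound with $b$ near $s$ shows that $M(0)/n\to x$ in probability. If a maximizer has $\pm(U\cdot u-np)>\varepsilon n$, then $M(\pm\kappa)\ge M(0)+\kappa\varepsilon n$ for $\kappa>0$. Taking $\kappa$ small shows that this event has vanishing tilted probability.

Under $\mathbb P$ we have
$$\frac{u^{\mathsf T}Yv}{\sqrt n}=H+q\,U\cdot u+p\,V\cdot v-npq+\frac1n(U\cdot u-np)(V\cdot v-nq).$$
Consider the statistic and the event
$$\mathcal T(Y)=\max_\Sigma\Big\{\frac{u^{\mathsf T}Yv}{\sqrt n}-S\Big\}+\frac n2pq,\qquad E=\{\mathcal T\ge n(x-\varepsilon)\}.$$
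Undoing the tilt gives $\mathbb P(E)\ge e^{-nr-o(n)}$. On the other hand, Lemma 1 gives $\mathbb E_{\mathbb Q}e^{a\mathcal T}\le e^{n(sx-r)+o(n)}$, so $\mathbb Q(E)\le e^{-n(x+r-a\varepsilon)+o(n)}$. Therefore
$$\mathbb P\big(E,\ \mathcal Z_n<e^{n(x-2a\varepsilon)}\big)\le e^{n(x-2a\varepsilon)}\,\mathbb Q(E)=o(\mathbb P(E)).$$
By Proposition 1(3), we have proved the following for bounded priors: if $(x_0,r)$ is admissible and $x'<x_0$, then
$$\liminf\tfrac1n\log\mathbb P(\mathcal Z_n\ge e^{nx'})\ge-r.$$

For general priors, let $w_n$ be the probability that all entries of $U$ and $V$ lie in $[-K,K]$. Mark the conditioned model by a superscript $K$. Then
$$\mathbb P(\mathcal Z_n\ge e^{nx'})\ge w_n\,\mathbb P^K(w_n\mathcal Z_n^K\ge e^{nx'}),$$
and $\lim_n\frac1n\log w_n\to0$ as $K\to\infty$. So Proposition 1(2) extends the statement to all priors.

By Proposition 1(1) and the continuity of $J$, the lower limit at level $x$ is at least $-J(x)$. The matching upper bound is Proposition 2 for sub-Gaussian priors. It is trivial otherwise, since then $J=0$. ∎

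## 6 Proof of Theorem 2

Again take $\lambda=1$, $p=q_u$ and $q=\alpha q_v$.

### 6.1 Convexity and concentration

Consider a bounded vector $\sigma$ observed through a Gaussian channel with a matrix signal-to-noise ratio, and let $L$ be the likelihood ratio. Denote the posterior by $\langle\cdot\rangle$, its mean by $w$ and its covariance by $\mathsf C$. Let $\mathbb E$ refer to pure noise and $\tilde{\mathbb E}$ to its tilt by $L^a$.

Differentiate the signal-to-noise matrix in a symmetric direction $A$, and put $R_{ij}=\sigma^i\cdot A\sigma^j$ for replicas $\sigma^i$. Gaussian integration by parts gives
$$\partial_A\mathbb EL^a=\tfrac{as}2\mathbb EL^a\langle R_{12}\rangle,$$
$$\partial_A\mathbb EL^a\langle R_{12}\rangle=\mathbb EL^a\big\langle R_{12}\big(R_{12}+2(a-2)R_{13}+\tfrac{(a-2)(a-3)}2R_{34}\big)\big\rangle.$$
Expanding around $w$, we find
$$\partial_A^2\Big(\frac2{as}\log\mathbb EL^a\Big)=\tilde{\mathbb E}\big[\mathrm{Tr}(\mathsf CA\mathsf CA)+2s\,w\cdot A\mathsf CAw\big]+\frac{as}2\widetilde{\rm Var}(w\cdot Aw). \tag{17}$$
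All three terms are nonnegative.

Apply this to model (1) with signal-to-noise ratio $t$, supplemented by observations of the rows of $U$ and $V$ at levels $\mathbf h=(h,h')\in(S_k^+)^2$. The function $f_n(t,\mathbf h)=\frac2{asn}\log\mathbb EL^a$ is jointly convex and uniformly Lipschitz. With $R_u=(u^1)^{\mathsf T}u^2/n$ and $R_v=(v^1)^{\mathsf T}v^2/n$,
$$\nabla_hf_n=\tilde{\mathbb E}\langle R_u\rangle\in S_k^+,\qquad\nabla_{h'}f_n=\tilde{\mathbb E}\langle R_v\rangle\in S_k^+,\qquad\partial_tf_n=\tilde{\mathbb E}\langle\mathrm{Tr}\,R_uR_v^{\mathsf T}\rangle.$$

The posterior variance of $R_u$ is at most $C\|\mathsf C_u\|_{\rm op}/n$, where $\mathsf C_u$ is the posterior covariance of $u$. The first term of (17) controls this quantity. The last term controls the variance of the symmetric matrix $\langle R_u\rangle$. The same holds for $R_v$. Writing $\Delta$ for the Laplacian in $\mathbf h$, we obtain
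$$|\partial_tf_n-\mathrm{Tr}(\nabla_hf_n\nabla_{h'}f_n)|\le C\big(\sqrt{\Delta f_n/n}+\Delta f_n/n\big).$$
The gradients are bounded, so $\Delta f_n$ has bounded local integrals. Gradients of convergent convex functions converge almost everywhere. Hence every subsequential limit $f$ satisfies $\partial_tf=\mathsf H(\nabla_{\mathbf h}f)$ almost everywhere, where $\mathsf H(p,q)=\mathrm{Tr}(pq)$.

### 6.2 The two bounds

Write $f(0,\mathbf h)=\psi(\mathbf h)=\psi_U(h)+\psi_V(h')$, where $\psi_U=\frac2{as}\Lambda_U(a,\cdot)$ and $\psi_V=\frac{2\alpha}{as}\Lambda_V(a,\cdot)$. Let $\psi^*$ be the conjugate of $\psi$ over $(S_k^+)^2$.

At almost every point, with $z=\nabla_{\mathbf h}f$, the tangent plane of $f$ lies below $f(0,\cdot)$. This gives $f(t,\mathbf h)\le t\mathsf H(z)+z\cdot\mathbf h-\psi^*(z)$. Hence
$$f(1,0)\le\max_{z\in(S_k^+)^2}\{\mathsf H(z)-\psi^*(z)\}=\sup_q\{\psi_U(q)-\psi_V^*(q)\}=\frac2{as}\sup_q\inf_p\Lambda.$$

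Among the maximizers $z=(p,q)$, which form a compact set, choose one with the largest $\mathrm{Tr}(p+q)$. Maximality in $p$ means $\mathrm{Tr}(pq)-\psi_U^*(p)=\psi_U(q)$, which implies $p\preceq\nabla\psi_U(q)$. The pair $(\nabla\psi_U(q),q)$ is also a maximizer, so $p=\nabla\psi_U(q)$. Similarly $q=\nabla\psi_V(p)$. Thus this maximizer is a fixed point, and the maximum equals $\frac2{as}\Lambda(a,p,q)$.

Conversely, let $(p,q)$ be any fixed point. At $t=0$ the two sides of the model are independent, so the gradient of $f_n$ at $(0,q,p)$ tends to $(\mathrm{Tr}(pq),p,q)$. By convexity,
$$f(1,0)\ge\psi(q,p)-\mathrm{Tr}(pq)=\tfrac2{as}\Lambda(a,p,q).$$
The two bounds agree, for every subsequential limit. ∎

## Appendix A: The tilted Gaussian channel

### A.1 Martingale minorants

We use two standard facts [21, 22]. Let $F$ be Lipschitz.

- **(BD)** If $B$ is a Brownian motion for some filtration and $v$ is bounded and adapted, then $[F(B_h)]_a\ge\mathbb E\big[F(B_h+a\int_0^hv)-\frac a2\int_0^h|v|^2\big]$.
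- **(F)** Tilt the law of a Brownian motion $y$ by $e^{aF(y_h)}$, and let $v_\tau=\tilde{\mathbb E}[\nabla F(y_h)\mid y_{\le\tau}]$. Then $y-a\int v$ is a Brownian motion under the tilted law. The relative entropy is $\frac{a^2}2\tilde{\mathbb E}\int_0^h|v|^2$, and equality holds in (BD).

Let $\pi\neq0$ be a compactly supported measure on $\mathbb R^D$ of mass at most one. We drop it from the notation. Fix $a_0>1$, $h_0>0$ and a closed set $W$ that meets $\{S_{h_0}<\infty\}$. Let
$$F(y)=\max_{w\in W}\{y\cdot w-S_{h_0}(w)\}.$$
Tilt Wiener measure by $e^{a_0F(y_{h_0})}$. The maximizer is $w=\nabla F(y_{h_0})$ almost surely. Put $w_\tau=\tilde{\mathbb E}[w\mid y_{\le\tau}]$ and $f(\tau)=\tilde{\mathbb E}|w_\tau|^2$. The function $f$ is nondecreasing, and constant after $h_0$.

**Lemma 3.** *There is $\eta\ge0$ such that $[F(\sqrt{h_0}g)]_{a_0}=\frac{a_0-1}2\int_0^{h_0}f-\eta$ and*
$$\frac1a\Lambda_\pi(a,h)\ge\frac{a-1}2\int_0^hf-\eta\qquad\text{for all }a\ge1,\ h\ge0.$$

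*Proof.* Let $B=y-a_0\int w_\tau\,d\tau$ and
$$\eta=\tilde{\mathbb E}[S_{h_0}(w)-w\cdot B_{h_0}]-\tfrac12\int_0^{h_0}f.$$
Since $\tilde{\mathbb E}\,w\cdot w_\tau=f(\tau)$, the equality follows from (F).

Let $h\le h_0$. Then $\ell_h(\cdot)=[\ell_{h_0}(\cdot+B_{h_0}-B_h)]_1$. Apply (BD) with drift $w_\tau$, using exponent $a$ before time $h$ and exponent $1$ afterwards:
$$\frac1a\Lambda_\pi(a,h)\ge\tilde{\mathbb E}\,\ell_{h_0}\Big(B_{h_0}+a\int_0^hw_\tau\,d\tau+\int_h^{h_0}w_\tau\,d\tau\Big)-\frac a2\int_0^hf-\frac12\int_h^{h_0}f.$$
The bound $\ell_{h_0}(\xi)\ge\xi\cdot w-S_{h_0}(w)$ gives the claim. The case $h=0$ shows that $\eta\ge0$.

Now let $h=h_0+\delta$. For fixed $\xi$ and $w$, shift $B_\delta$ by $a\delta w$ and use $[\,\cdot\,]_a\ge[\,\cdot\,]_1$. This gives
$$[\ell_h(\xi+B_\delta)]_a\ge\ell_{h_0}(\xi+s\delta w)-\tfrac s2\delta|w|^2\ge\xi\cdot w-S_{h_0}(w)+\tfrac s2\delta|w|^2. \tag{18}$$
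Apply (BD) on $[0,h_0]$ with the same drift to conclude. ∎

**Corollary 2.** *Put $c_\pi(a,h)=\frac2{as}\Lambda_\pi(a,h)$.*

1. *The function $c_\pi$ is nondecreasing in $a$ and in $h$, and jointly convex in $(1/s,h)$. This also holds for every probability measure $\pi$.*
2. *If $\big||w|^2-R\big|\le\varepsilon$ on $W$, then for all $a>1$ and $h\ge0$,*
$$[F(\sqrt{h_0}g)]_a\le\frac1a\Lambda_\pi(a,h)-\frac s2(h-h_0)R+\frac s2|h-h_0|\varepsilon. \tag{19}$$

*Proof.* With $W=\mathbb R^D$, Lemma 3 expresses $c_\pi$ as a supremum of functions $\int_0^hf-2\eta/s$, each of which has the stated properties. General priors follow by monotone convergence. For (19), take $a_0=a$ and use $\int_{h_0}^hf\ge(h-h_0)f(h_0)$. ∎

### A.2 Proof of Proposition 1

Put $\beta=1/s$ and
$$\chi(\beta)=\frac{2(r-sx)}{as}=\frac{2(r\beta^2-x\beta)}{1+\beta},\qquad\Psi(h,h')=\inf_{a>1}\{c_U(a,h)+\alpha c_V(a,h')+\chi(\beta)\}.$$
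Condition (9) says that $\Psi(h,h')\ge ph+qh'-pq$ for all $h,h'\ge0$.

The function $\chi$ is convex whenever $x+r>0$. For $x,r>0$ it tends to $+\infty$ as $a\downarrow1$, and it has a negative minimum at some $a=a_1(x,r)$. By Corollary 2, the infimum may be restricted to $a\le a_1$, and $\Psi$ is convex and nondecreasing. Also $\Psi(0,0)<0$, so (9) forces $pq>0$.

For sub-Gaussian priors, $\Psi$ is finite, because Jensen's inequality gives $\Lambda_P(a,h)\le\log\int e^{ash\sigma^2/2}dP(\sigma)$. In that case let $q>0$, and suppose that $\nu=\inf_{h'}\{\Psi(q,h')-qh'\}$ is finite. Let $p\ge0$ be a subgradient at $q$ of the convex function $h\mapsto\inf_{h'}\{\Psi(h,h')-qh'\}$. Then
$$\Psi(h,h')\ge ph+qh'-pq+\nu\qquad\text{for all }h,h'\ge0. \tag{20}$$

**Part 1, except (4).** Setting $h=q$ in (9) shows that admissibility implies $J(x)\le r$. Conversely, if $J(x)<r$, then some $q>0$ has $\nu\ge0$. For sub-Gaussian priors, (20) then gives admissibility.

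Let $P'$ be a compactly supported probability measure with mean $w$. Inequality (18) with $h_0=\xi=0$ gives
$$\Lambda_P(a,h)\ge\tfrac{as}2hw^2-a\,\mathrm{KL}(P'\|P). \tag{21}$$
We can choose $P'$ with $w\ne0$ and arbitrarily small relative entropy. Applied to both priors, (21) shows that $(x,r)$ is admissible for large $r$. So $J$ is finite.

Suppose $P_U$ is not sub-Gaussian. For $t\ge0$,
$$e^{\Lambda_U(a,h)}\ge\tfrac12P_U(\pm[t,t+1])^a\,e^{a^2ht^2/2-ah(t+1)^2/2}.$$
Hence $\Lambda_U(a,h)=\infty$ for all $a>1$ and $h>0$, and (9) needs checking only at $h=0$. Apply (21) to $P_V$ with $\alpha\,\mathrm{KL}\le r$, and take $q=\alpha w^2$ and $p=2(x+r)/q$. This shows that every pair is admissible, so $J=0$. The case of $P_V$ is symmetric.

For continuity, let $r>J(x)$. Choose $q$ such that $\Lambda(a,p,q)\ge sx-r$ for all $a$ and $p$. At $a_0=1+2r/x$ we have $\Lambda/(as)\ge x/(2a_0)$, and by monotonicity this persists for $a\ge a_0$. So for $x\le x'\le2x$, the quantity $sx'-\Lambda$ is nonpositive when $a\ge4a_0$. It follows that $J(x)\le J(x')\le r+4a_0(x'-x)$. Thus $J$ is locally Lipschitz.

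**Part 3.** For priors supported in $[-K,K]$, the function $\Psi$ is Lipschitz. Let $\Psi^*$ be its conjugate over $[0,\infty)^2$, and put
$$\mathcal H(x)=\max_{p,q\ge0}\{pq-\Psi^*(p,q)\}.$$
The maximum is attained in $[0,K^2]\times[0,\alpha K^2]$, and $(x,r)$ is admissible exactly when $\mathcal H(x)\ge0$. The function $\mathcal H$ is $2$-Lipschitz, and $\mathcal H(x)\le\alpha K^4+r-x$. So there is $x\ge x_0$ with $\mathcal H(x)=0$.

A maximizer $(p,q)$ has $pq>0$, and first-order optimality gives $(q,p)\in\partial\Psi^*(p,q)$. Hence $\Psi(q,p)=pq$ and $(p,q)\in\partial\Psi(q,p)$. Let $a$ attain the infimum that defines $\Psi(q,p)$. At this $a$, the smooth function $c_U+\alpha c_V+\chi$ touches $\Psi$ from above at $(q,p)$, so its gradient in $(h,h')$ is $(p,q)$. Together with stationarity in $a$, this gives (10).

Now take the minorants of Lemma 3, with $W=\mathbb R$, at $(a,q)$ for $P_U$ and at $(a,p)$ for $P_V$. Call their profiles $f_U$ and $f_V$. They give a convex minorant of $c_U+\alpha c_V+\chi$ that separates the variables $\beta,h,h'$ and touches at $(1/s,q,p)$. It is stationary in $\beta$ there, hence minimal in $\beta$. Therefore
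$$\Psi(h,h')\ge pq+\int_q^hf_U+\alpha\int_p^{h'}f_V.$$
The tilted path in Lemma 3 has the law of $\tau\mapsto\tau U_1+B_\tau$ under the tilt of Section 5.1. Conditioning also on $U_1$ lowers the expected conditional variance, so $A_U'(\tau)\le p-f_U(q-\tau)$. Likewise $A_V'(\tau)\le q-\alpha f_V(p-\tau)$. So for $0\le d\le q$ and $e\le p$,
$$\Psi(q-d,p-e)-(q-d)(p-e)\ge A_U(d)+A_V(e_+)-de.$$
For $d<q$, the infimum over $e$ of the left side is at most $\mathcal H(x)=0$, by (20). This proves (11), the case $d=q$ following by continuity.

**Formula (4).** Part 3 shows that the infimum in (4) is at most $J(x)$. Conversely, take a fixed point with $x'=\partial_a\Lambda\ge x$, and put $r=sx'-\Lambda$. Write $\Lambda=as\,\zeta(a)$, where $\zeta'\ge0$. Then
$$x'+r=a^2(\zeta+s\zeta')\ge\frac{a^2x'}{2a-1}>0.$$
So, for the pair $(x',r)$, the function $c_U+\alpha c_V+\chi-ph-qh'+pq$ is convex in $(\beta,h,h')$. It vanishes together with its gradient at $(1/s,q,p)$. Hence (9) holds, and $J(x)\le J(x')\le r$.

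**Part 2.** Let $\Psi_K$ and $\mathcal H_K$ correspond to the conditioned priors. We first note that $\liminf\Psi_K(z_K)\ge\Psi(z)$ whenever $z_K\to z$. Indeed, the minimizing $a_K$ lie in $(1,a_1]$, and $\chi\to\infty$ if $a_K\to1$. Otherwise, bound the $\Lambda$'s below by those of a fixed unnormalized restriction of the priors, pass to the limit, and use monotone convergence.

Let $(p,q)$ satisfy (9), and put $D_K=\Psi_K-ph-qh'+pq$. Given $R\ge1$, we have $D_K\ge-1/R$ on $\{h+h'\le R\}$ for large $K$. Since $D_K(0,0)\le pq$, convexity along rays gives
$$D_K(h,h')\ge-\frac1R-\frac{(1+pq)(h+h')}R\qquad\text{for all }h,h'\ge0.$$
As $p,q>0$, this yields $\liminf\mathcal H_K(x)\ge0$. Finally $\mathcal H_K(x')\ge\mathcal H_K(x)+2(x-x')/a_1(x',r)$, which is positive for large $K$. ∎

### A.3 Gaussian priors

When $\alpha=1$ and $P_U=P_V$ is sub-Gaussian, $\Psi$ is finite, convex and symmetric. If (9) holds, then $\Psi(h,h)\ge h^2$ at $h=(p+q)/2$. Conversely, if $\Psi(h,h)\ge h^2$, a symmetric subgradient $(p,p)$ at $(h,h)$ satisfies (9). Hence
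$$J(x)=\inf_q\sup_{a\ge1}\{sx-\Lambda(a,q,q)\}.$$

Return to general $\lambda$ and put $h=\lambda q$. For the standard Gaussian prior, $2\Lambda_U(a,h)=-s\log(1+h)-\log(1-sh)$ if $sh<1$, and $\Lambda_U=\infty$ otherwise. With $\theta=1-sh\in(0,1]$, the objective becomes
$$(1-\theta)\,\frac{x+\log(1+h)+h^2/(2\lambda)}h+\log\theta+\frac{(1-\theta)^2}{2\lambda}.$$
The fraction does not involve $\theta$. It is minimized at the $h$ given in the example, where it equals $\frac1{1+h}+\frac h\lambda$. The derivative in $\theta$ then vanishes at $\frac\lambda{1+h}$ and at $1+h$. The maximum over $(0,1]$ is therefore at $\min(1,\frac\lambda{1+h})$, which gives (5).
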